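\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}

\title{Discontinuity of the two-way secret-key capacity\\
and failure of its exponential strong converse}
\author{Claude}
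\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the distillable key of bipartite quantum states and the two-way
assisted secret-key capacity of quantum channels are discontinuous in fixed
finite dimension. Eve holds the entire purification or channel environment.
We construct states with positive partial transpose for which $O(\log n)$
borrowed ebits, returned at the end, raise the key rate of $n$ copies by a
constant factor. For these states and the associated channels, the strong
converse exponent vanishes on an interval of rates above capacity, where the
optimal fidelity decays at most polynomially. Whether it tends to zero at
these rates is left open.
\end{abstract}

\section{Introduction}\label{sec:introduction}
In secret-key agreement, Alice and Bob turn a quantum channel or a shared
quantum state into a common random string that is unknown to Eve. They may
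exchange any number of authenticated public messages in both directions.
This is the setting that limits quantum key distribution. All systems in this
paper are finite dimensional, and Eve receives a full purification of the
state, or the full environment of the channel.

An $(n,M)$ protocol for a state $\rho_{AB}$ acts on $\rho^{\otimes n}$ by
finitely many rounds of local operations and public communication (LOCC),
with finite message alphabets. It produces a transcript $T$ and keys
$K_A,K_B$ with $M$ possible values. Its performance is
\begin{equation}
 \max_{\sigma_{ET}}F(\rho_{K_AK_BET},\overline\Phi_M\otimes\sigma_{ET}),
 \qquad \overline\Phi_M=\frac1M\sum_{\kappa=1}^M\proj{\kappa\kappa},
 \label{eq:fidelity}
\end{equation}
where $E$ purifies $\rho^{\otimes n}$ and
$F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. Let $F^\star(n,R;\rho)$ be
the supremum of \eqref{eq:fidelity} over protocols with $\log M\ge nR$.
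The \emph{distillable key} and the \emph{strong converse exponent} are
\begin{equation}
 K(\rho)=\sup\{R:F^\star(n,R;\rho)\to1\},\qquad
 E_{\rm sc}(\rho,R)=\liminf_{n\to\infty}-\frac1n\log F^\star(n,R;\rho).
\end{equation}
For a channel $\mathcal N$, we make the same definitions with $n$ channel
uses interleaved with LOCC. Then $K(\mathcal N)$ is the \emph{two-way
secret-key capacity}.

Two properties make a capacity a robust benchmark. \emph{Continuity} says
that a small error in the description of the channel changes the capacity
only a little. An \emph{exponential strong converse} says that
$E_{\rm sc}>0$ at all rates above capacity.

Both properties hold for private communication without public discussion.
Leung and Smith proved continuity \cite{LS}. Cheng, Hirche, and Tomamichel
\cite{CHT} found the exact strong converse exponent and showed that it is
positive above the private capacity, building on \cite{CT}. Beigi and
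Tomamichel \cite{BT} obtained an exponential strong converse by a different
method.

Less is known with two-way discussion. Exponential strong converses hold
above several relative-entropy bounds \cite{WTB,CMH,BHPTW}, which are not
known to equal the capacity in general. Leung and Smith proved that the
two-way \emph{quantum} capacity is continuous in the interior of the set
where it is positive. Singh and Wilde \cite{SW} recently extended this to all
channels, using a theorem of Schmitt and Sutter on distillable entanglement.
They also proved continuity of $K$ at every channel with positive two-way
quantum capacity, and showed that global continuity of $K$ for channels and
for states are equivalent. Further continuity bounds appear in \cite{DBH}.
These results leave open global continuity, in particular at states with
positive partial transpose (PPT). Such states yield no ebits, but they can
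yield key \cite{HHHO}.

We show that both properties fail, and for the same reason: a logarithmic
amount of entanglement can raise the key rate of a PPT state. This differs
from locking \cite{Lock}, where one extra bit is supplied with every copy.
It also contrasts with the impossibility of distilling ebits from PPT states
by catalysis \cite{LRS}.

Several ingredients have precedents. Yu, Duan, and Ying \cite{YDY} found that
an ebit can catalyze local state discrimination. Our discrimination step is
an instance of state merging \cite{HOW}, and its obstruction is related to
the factorizable Schur multipliers of Haagerup and Musat \cite{HM}. The
shield, and the addition of noise to reach a PPT state, follow
\cite{HHHO,HPHH}. We partially transpose an entire protocol, as in
\cite{BCHW}. The classical part of the converse uses the inner-product bound
of \cite{CG}, together with the idea from \cite{GLMWZ} of fixing the
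coordinates on which a transcript is informative.

Section~\ref{sec:results} states the results and explains the mechanism.
Section~\ref{sec:state} constructs the state. Section~\ref{sec:converse}
bounds its distillable key, and Section~\ref{sec:achievability} beats that
bound with borrowed ebits. Section~\ref{sec:channels} passes to channels and
completes the proofs.

\section{Main results and discussion}\label{sec:results}
We use natural logarithms. An ebit is the state
$\ket\Phi=(\ket{00}+\ket{11})/\sqrt2$.

\subsection{Key from borrowed entanglement}
\begin{theorem}[Borrowed entanglement]\label{thm:main}
There is a constant $c>0$ with the following property. For all
$\gamma,R_0>0$, there are a finite-dimensional PPT state $\rho$ and a rate
$R\ge R_0$ such that:
\begin{enumerate}
\item[(i)] $K(\rho)\le(1-c)R$.
\item[(ii)] From $\rho^{\otimes n}$ and $L\le\gamma\log n$ ebits, Alice and
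Bob can produce a key with $\log M\ge nR$ and return the ebits. That is, their
final state is at vanishing trace distance from a state
$\overline\Phi_M\otimes\Phi^{\otimes L}\otimes\sigma_{ET}$ as $n\to\infty$.
\end{enumerate}
Both statements also hold for a finite-dimensional channel $\mathcal N$ with
PPT Choi state.
\end{theorem}
The state depends on $\gamma$ and $R_0$, but not on $n$. Its dimension is
very large, and we have not tried to optimize it or the constant $c$.

\subsection{Discontinuity and the strong converse exponent}
Let $\mathcal E_\varepsilon$ be the qubit erasure channel that delivers its
input with probability $\varepsilon$, and let $\epsilon_\varepsilon$ be its
Choi state. Both are affine in $\varepsilon$.

\begin{theorem}[Discontinuity]\label{thm:discontinuity}
For $\rho,\mathcal N,R$ as in Theorem~\ref{thm:main} and every
$\varepsilon\in(0,1]$,
\begin{align}
 K(\rho\otimes\epsilon_\varepsilon)&\ge R,&
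 K(\rho\otimes\epsilon_0)&\le(1-c)R,\\
 K(\mathcal N\otimes\mathcal E_\varepsilon)&\ge R,&
 K(\mathcal N\otimes\mathcal E_0)&\le(1-c)R.
\end{align}
Hence, in suitable fixed finite dimensions, $K$ is discontinuous on states
and on channels.
\end{theorem}
The jump is at least $cR_0$, so it can be made arbitrarily large. In
particular, no continuous function equals the distillable key on all states.

\begin{theorem}[Zero exponent above capacity]\label{thm:exponent}
For $\rho,\mathcal N,R,\gamma$ as in Theorem~\ref{thm:main} and all
sufficiently large $n$,
\begin{equation}
 F^\star(n,R;\rho)\ge n^{-2\gamma},\qquad
 F^\star(n,R;\mathcal N)\ge n^{-2\gamma}.
\end{equation}
Thus $E_{\rm sc}$ vanishes at all rates up to $R$, although the capacity is
at most $(1-c)R$.
\end{theorem}
The method of \cite{CHT} combines a bound
$F^\star(n,r)\le\exp\{-n\frac{\alpha-1}{\alpha}(r-P_\alpha)\}$ with
convergence of $P_\alpha$ to capacity as $\alpha\searrow1$. Any quantities
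satisfying that bound for two-way protocols over $\mathcal N$ must have
$P_\alpha\ge R$ for all $\alpha>1$. They therefore cannot converge to
$K(\mathcal N)$. Theorem~\ref{thm:exponent} does not decide the ordinary
strong converse, since its lower bound tends to zero.

\subsection{The mechanism}
Each copy of $\rho$ has five classical \emph{cells}, one of which hides a
symbol from Eve. To agree on a value from a cell, either Alice or Bob must
publish a long string. One of these two choices reveals the hidden symbol.
A \emph{lock} stores the right choice for the copies in which the symbol is
well hidden. With one ebit the lock can be read perfectly, and reading it
releases an ebit. Without entanglement it is misread with constant
probability.

Because Eve holds a purification, this structure must be protected by a
\emph{shield}, and noise must be added to make the state PPT. The noise
sometimes damages the released ebit. We arrange that the damage is a unitary
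determined by the disagreement between Alice's and Bob's values. Ordinary
error correction on a block of $O(\log n)$ copies then tells Bob how to repair
the ebits, which are used again on the next block.

\section{The state and its properties}\label{sec:state}
We write $\Gamma$ for transposition of all of Bob's systems, $\pi$ for a
maximally mixed state, and $\psi=\proj\psi$. The notation $\pm G\le G'$ means
$-G'\le G\le G'$. We will use
\begin{equation}
 \pm G_1\le G_1',\quad\pm G_2\le G_2'
 \quad\Longrightarrow\quad \pm G_1\otimes G_2\le G_1'\otimes G_2',
 \label{eq:tensor}
\end{equation}
which follows by adding $(G_1'+G_1)\otimes(G_2'\pm G_2)\ge0$ and
$(G_1'-G_1)\otimes(G_2'\mp G_2)\ge0$. The partial transpose of a state has
operator norm at most one, because $\Gamma$ preserves the Hilbert--Schmidt
norm.

Fix an integer $\ell\ge2$ and a prime $p\equiv1\pmod4$ with
$\ell^2\log p\le\sqrt p$. Let $\F$ be the field with $N=p^\ell$ elements, and
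set
\begin{equation}
 C_N=(3\log N+4)(2\log N+3),\qquad
 D=\lceil2(C_N+\log(2N)+3)\rceil.
 \label{eq:parameters}
\end{equation}
A last parameter $\eta>0$ will be taken small after all others are fixed.

\subsection{The lock}
Let $w_1,w_2,w_3$ be the standard basis of $\mathbb R^3$ and put
$w_{rs}=(w_r+w_s)/\sqrt2$ for $r<s$. These six vectors are the vertices of a
tree with five edges,
\begin{equation}
 \{w_1,w_2\},\quad\{w_2,w_3\},\quad\{w_1,w_{23}\},\quad
 \{w_2,w_{13}\},\quad\{w_3,w_{12}\}.
\end{equation}
For a vertex $w$, let $W_w=w\cdot(\mathsf X,\mathsf Y,\mathsf Z)$ be the
corresponding combination of Pauli matrices. It is a Hermitian unitary.
Adjacent vertices are orthogonal, so their unitaries anticommute.

The lock consists of two qubits $CC'$ held by Alice and a vertex register $V$
held by Bob. Its dimension is $24$. For the $j$th edge $\{w,w'\}$ and
$u\in\{0,1\}$, define
\begin{equation}
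 \ket{\lambda_w}_{CC'}=(W_w\otimes I)\ket\Phi,\qquad
 \ket{\varphi_{j,u}}=\frac{\ket{\lambda_w,w}+(-1)^u\ket{\lambda_{w'},w'}}{\sqrt2}.
\end{equation}
The map $w\mapsto\ket{\lambda_w}$ is linear and preserves inner products.
A POVM is called PPT if all its effects have positive partial transpose.

\begin{lemma}[Reading the lock]\label{lem:lock}
There is a constant $c_0>0$ such that every PPT POVM
$\{\Lambda_{\hat u}\}_{\hat u\in\{0,1\}^5}$ on the lock satisfies, for
uniform $j$ and $u$,
\begin{equation}
 \E_{j,u}\sum_{\hat u:\,\hat u_j=u}\Tr\Lambda_{\hat u}\varphi_{j,u}\le1-c_0.
\end{equation}
\end{lemma}
\begin{proof}
By compactness it suffices to exclude the value one. Suppose it is attained,
so that $\Lambda_{\hat u}\ket{\varphi_{j,u}}=0$ whenever $u\ne\hat u_j$.
Since the graph is a tree, each $\hat u$ has a diagonal sign matrix
$Z_{\hat u}$ on $V$ whose two entries along edge $j$ have product
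$(-1)^{\hat u_j}$. Put $G=\sum_{\hat u}Z_{\hat u}\Lambda_{\hat u}Z_{\hat u}$,
with blocks $G_{ww'}=\bra wG\ket{w'}$. Then $G^\Gamma\ge0$ and $G_{ww}=I$.
Moreover, $G\ket{\lambda_w,w}=G\ket{\lambda_{w'},w'}$ along every edge, and
hence for all pairs of vertices. Applying $\bra{w'}$ gives
$G_{w'w}\ket{\lambda_w}=\ket{\lambda_{w'}}$.

Positivity of $G^\Gamma$ gives isometries $U_w$ with
$G_{w'w}=U_w^\dagger U_{w'}$. The unit vectors $U_w\ket{\lambda_{w'}}$ and
$U_{w'}\ket{\lambda_w}$ then have inner product one, so they are equal. Put
$\xi_{rs}=U_{w_r}\ket{\lambda_{w_s}}=\xi_{sr}$. For $r<s$ we have
$\xi_{rr}\perp\xi_{rs}$ and $\xi_{ss}\perp\xi_{rs}$. The two vectors
\begin{equation}
 U_{w_{rs}}\ket{\lambda_{w_r}}=\frac{\xi_{rr}+\xi_{rs}}{\sqrt2},\qquad
 U_{w_{rs}}\ket{\lambda_{w_s}}=\frac{\xi_{rs}+\xi_{ss}}{\sqrt2}
\end{equation}
are orthogonal as well. Therefore $\langle\xi_{rr},\xi_{ss}\rangle=-1$ for
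all $r\ne s$, which is impossible for three unit vectors.
\end{proof}

\subsection{The cells}
A \emph{cell} is generated from independent uniform variables: two lists
$\mathbf a,\mathbf b:\F\to\F^D$, two indices $\mu,\nu\in\F$, and
$\alpha\in\F$. They determine
\begin{equation}
 a=\mathbf a(\mu),\qquad b=\mathbf b(\nu),\qquad\beta=a\cdot b-\alpha.
\end{equation}
Alice receives only $(a,\alpha)$, and Bob only $(b,\beta)$. Take five
independent cells, indexed by $r$, and write $x=(a_r,\alpha_r)_r$ and
$y=(b_r,\beta_r)_r$. The \emph{residual} of an arbitrary pair $(x,y)$ is
\begin{equation}
 \Delta(x,y)=(\alpha_r+\beta_r-a_r\cdot b_r)_r.
\end{equation}

Independently of the cells, choose a uniform \emph{active cell}
$j\in\{1,\dots,5\}$ and a uniform \emph{type} $\tau\in\{0,1\}$. The
\emph{label} $z$ contains $j$, $\tau$, all the lists, and
$(\mu_r,\nu_r,\alpha_r)$ for $r\ne j$. The \emph{hidden symbol} $k$ and the
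rest of the label are defined by
\begin{equation}
 \begin{aligned}
 \tau=0:&\quad k=\alpha_j,&&\text{and $z$ contains }(\mu_j,\ \nu_j-k),\\
 \tau=1:&\quad k=\beta_j,&&\text{and $z$ contains }(\nu_j,\ \mu_j-k).
 \end{aligned}
 \label{eq:label}
\end{equation}
The symbol $k$ is uniform and independent of $z$. Together they determine
$x=x_{z,k}$ and $y=y_{z,k}$. For fixed $z$, the vector $a_j$ is fixed if
$\tau=0$, and $b_j$ is fixed if $\tau=1$. Consequently,
\begin{equation}
 \Delta_j(x_{z,k},y_{z,k'})=(-1)^\tau(k-k'),\qquad
 \Delta_r(x_{z,k},y_{z,k'})=0\quad(r\ne j).
 \label{eq:cross}
\end{equation}
In particular, $k\mapsto x_{z,k}$ is injective.

\subsection{Eve's probes}
On $\F_p$ define $g_0(0)=1$ and $g_0(k)=\bigl(\frac kp\bigr)/\sqrt p$ for
$k\ne0$, using the Legendre symbol. Identify the additive group of $\F$ with
$\F_p^\ell$ and put $g=g_0^{\otimes\ell}$. The function $g$ is real, even,
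and nowhere zero.

By the quadratic Gauss sum, the matrix $[g_0(k-k')]$ has eigenvalues
$1+\bigl(\frac\xi p\bigr)$ for $\xi\in\F_p$. The matrix $[|g_0(k-k')|]$ is
$(1-p^{-1/2})I$ plus a positive matrix of rank one. There are therefore unit
vectors in a system $Q$, called \emph{probes}, with
\begin{equation}
 \langle q^0_{k'}|q^0_k\rangle=g(k-k'),\qquad
 \langle q^1_{k'}|q^1_k\rangle=|g(k-k')|.
 \label{eq:probes}
\end{equation}
The eigenvalues above give
\begin{equation}
 \sum_kq_k^0\le2^\ell I,\qquad
 \log N-H(\E_kq_k^0)=(1-1/p)\,\ell\log2.
 \label{eq:good-probe}
\end{equation}
The second Gram matrix dominates $(1-p_{\rm er})I$, where
$p_{\rm er}=1-(1-p^{-1/2})^\ell$. We may thus take
$\ket{q_k^1}=\sqrt{1-p_{\rm er}}\ket k+\ket{\bot_k}$, with every
$\ket{\bot_k}$ orthogonal to all $\ket{k'}$. A projective measurement of
$q_k^1$ then returns either $k$ or, with probability $p_{\rm er}$, an erasure.
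Our choice of $p$ ensures
\begin{equation}
 p_{\rm er}\log N\le\ell^2\log p/\sqrt p\le1.
 \label{eq:bad-probe}
\end{equation}
Thus the first family hides about $\ell$ bits of $k$ and the second hides
almost nothing, although their overlaps differ only in sign.

\subsection{The shield}
\begin{lemma}[Hidden orthogonal flags]\label{lem:shield}
For every finite set $\mathcal Z$ there is a constant $C_{\mathcal Z}$ with
the following property. For arbitrarily large $d_*$, there are states
$(\sigma_\zeta)_{\zeta\in\mathcal Z}$ with mutually orthogonal supports on a
bipartite system $S$, and an operator $\Sigma\ge0$ diagonal in the product
basis, such that
\begin{equation}
 \pm(\sigma_\zeta^\Gamma-\pi_S)\le\Sigma,\qquad
 \Tr\Sigma\le C_{\mathcal Z}/d_*,\qquad
 \Sigma\le C_{\mathcal Z}d_*\pi_S.
\end{equation}
\end{lemma}
\begin{proof}
Let $h$ be the Sylvester--Hadamard matrix of order $d\ge2$. It is symmetric
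and traceless, has entries $\pm1$, and satisfies $h^2=dI$. Then
$J=\sum_{i,i'}h_{ii'}\ket{ii'}\bra{i'i}$ is a traceless Hermitian unitary,
and $|J^\Gamma|=\sqrt d\sum_i\proj{ii}$.

Embed $\mathcal Z$ in $\F_2^s$ with $s\ge1$. Let $S$ consist of one
$d\times d$ pair for each $l\in\F_2^s$. For $\xi\in\F_2^s$, let $J_\xi$ apply
$J$ to the pairs with $\xi\cdot l=1$. Then $J_\xi J_{\xi'}=J_{\xi+\xi'}$, so
the operators
\begin{equation}
 \sigma_\zeta=\pi_S\sum_\xi(-1)^{\xi\cdot\zeta}J_\xi
\end{equation}
are the normalized projectors onto distinct joint eigenspaces. Take
$\Sigma=\pi_S\sum_{\xi\ne0}|J_\xi^\Gamma|$. Each $J_\xi$ with $\xi\ne0$ acts
on $2^{s-1}$ pairs. With $d_*=(\sqrt d)^{2^{s-1}}$, we therefore have
$\|J_\xi^\Gamma\|_\infty=d_*$ and $\Tr\pi_S|J_\xi^\Gamma|=1/d_*$. The claim
follows with $C_{\mathcal Z}=2^s$.
\end{proof}

\subsection{The state and its partial transpose}
Let $\theta\in\{\pm1\}^\F$ and $u\in\{0,1\}$ be uniform and independent of
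each other and of the variables above. Apply Lemma~\ref{lem:shield} to the
set of pairs $(z,\theta)$, and define
\begin{equation}
 \ket{\psi_{z,\theta,u}}=\ket{\varphi_{j,u}}\otimes
 \frac1{\sqrt N}\sum_k\theta_k\ket{x_{z,k},y_{z,k}}_{XY}
 \ket{q_k^{u\oplus\tau}}_Q.
\end{equation}
To specify the noise, call $(x,y)$ \emph{crossed at $j$} if $\Delta_j$ is the
only nonzero entry of its residual and $g(\Delta_j)<0$. Define projectors on
the lock by
\begin{equation}
 P_{xy}=\begin{cases}
 \lambda_{w'}\otimes\proj w+\lambda_w\otimes\proj{w'}
 &\text{if $(x,y)$ is crossed at the edge $\{w,w'\}$},\\
 \sum_w\lambda_w\otimes\proj w&\text{if $(x,y)$ is not crossed}.
 \end{cases}
 \label{eq:safe}
\end{equation}
Put $P=\sum_{x,y}P_{xy}\otimes\proj{xy}$, where the sum is over all pairs.
Note that $P^\Gamma=P$.

\begin{definition}[The state]\label{def:state}
With $\delta=\Tr(P\otimes\Sigma)$, set
\begin{equation}
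 \omega_{z,u}=\frac{\E_\theta\,\psi_{z,\theta,u}\otimes\sigma_{z,\theta}
 +P\otimes\Sigma\otimes\E_kq_k^{u\oplus\tau}}{1+\delta},\qquad
 \rho_z=\E_u\Tr_Q\omega_{z,u},\qquad\rho=\E_z\rho_z.
\end{equation}
Alice holds $CC'X$ and her half of $S$. Bob holds $VY$ and his half of $S$.
\end{definition}

\begin{lemma}[Properties of the state]\label{lem:state}
Given $\eta\in(0,1)$, the shield can be chosen so that the following hold.
\begin{enumerate}
\item[(a)] Every $\rho_z$ is PPT and supported in the range of $P\otimes I_S$.
\item[(b)] There is an operator $\Theta\ge0$ on $AB$ with
$\delta\le\Tr\Theta\le\eta$ and $\Theta\le\eta^{-2}\pi_{AB}$, such that
\begin{gather}
 (1+\delta)\,\omega_{z,u}=\E_k\,\varphi_{j,u}\otimes
 \proj{x_{z,k},y_{z,k}}\otimes\pi_S\otimes q_k^{u\oplus\tau}+O_{z,u},
 \label{eq:decomposition}\\
 \pm O_{z,u}^\Gamma\le\Theta\otimes\E_kq_k^{u\oplus\tau}.
 \label{eq:remainder}
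\end{gather}
\end{enumerate}
\end{lemma}
\begin{proof}
We suppress $z$ in $x_{z,k},y_{z,k}$ and the superscript of the probes.

(a) The support statement holds because $\Delta(x_k,y_k)=0$. Let $\{w,w'\}$
be the active edge and put
$\Xi_\theta=(\E_u\Tr_Q\psi_{z,\theta,u})^\Gamma$. Its $(k,k')$ term contains
the factor $\ket{x_k,y_{k'}}\bra{x_{k'},y_k}$. If $g(k-k')>0$, the overlap
\eqref{eq:probes} does not depend on $u$, and the lock factor is a multiple of
\begin{equation}
 (\E_u\varphi_{j,u})^\Gamma
 =\tfrac12\bigl(\lambda_w\otimes\proj w+\lambda_{w'}\otimes\proj{w'}\bigr).
\end{equation}
If $g(k-k')<0$, the overlap changes sign with $u$, and the lock factor is a
multiple of
\begin{equation}
 (\E_u(-1)^u\varphi_{j,u})^\Gamma
 =\tfrac12\bigl(\ket{\lambda_w,w'}\bra{\lambda_{w'},w}
 +\ket{\lambda_{w'},w}\bra{\lambda_w,w'}\bigr).
\end{equation}
By \eqref{eq:cross} and evenness of $g$, the pairs $(x_k,y_{k'})$ and
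$(x_{k'},y_k)$ are not crossed in the first case and are crossed at $j$ in
the second. Hence $\Xi_\theta=P\Xi_\theta P$, and so $\pm\Xi_\theta\le P$.
Averaging over $\theta$ removes all terms with $k\ne k'$, which shows
$\E_\theta\Xi_\theta\ge0$. By \eqref{eq:tensor},
\begin{equation}
 (1+\delta)\rho_z^\Gamma=(\E_\theta\Xi_\theta)\otimes\pi_S
 +\E_\theta\,\Xi_\theta\otimes(\sigma_{z,\theta}^\Gamma-\pi_S)
 +P\otimes\Sigma\ge0.
\end{equation}

(b) Equation~\eqref{eq:decomposition} holds with
$O_{z,u}=\E_\theta\psi_{z,\theta,u}\otimes(\sigma_{z,\theta}-\pi_S)
+P\otimes\Sigma\otimes\E_kq_k$. Write
$\psi_{z,\theta,u}^\Gamma=N^{-1}\sum_{k,k'}G_{kk'}\otimes\ket{q_k}\bra{q_{k'}}$,
where the $G_{kk'}=G_{k'k}^\dagger$ are contractions. The $(k,k')$ summand
plus its adjoint is bounded on both sides by $I\otimes(q_k+q_{k'})$. Thus
$\pm\psi_{z,\theta,u}^\Gamma\le NI\otimes\E_kq_k$, and
\eqref{eq:remainder} holds with $\Theta=(N+1)I\otimes\Sigma$.

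Lemma~\ref{lem:shield} gives $\Tr\Theta\le C_1/d_*$ and
$\Theta\le C_1d_*\pi_{AB}$, with $C_1\ge1$ independent of $d_*$. Both required
bounds hold when $\eta=C_1/d_*$ and $d_*\ge C_1^3$.
\end{proof}
The last step fixes how $\eta$ is chosen: in Lemma~\ref{lem:state} and
throughout, $\eta$ ranges over the values $C_1/d_*$ with $d_*\ge C_1^3$. These
values tend to zero, and we only ever need $\eta$ to be sufficiently small.

\section{Converse bounds}\label{sec:converse}
\begin{proposition}[Unassisted key rate]\label{prop:converse}
If $\eta\ell\log2\le1$, the state of Definition~\ref{def:state} satisfies
\begin{equation}
 K(\rho)\le\frac{1-c_0}2\,\ell\log2+58.
\end{equation}
\end{proposition}
The proof has three steps. We first compare an arbitrary protocol with a
classical protocol on the cells. We then show that a classical protocol
commits to a choice in each cell, and that only the right choices contribute
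key. Finally, Lemma~\ref{lem:lock} limits how often the choice is right.

Fix an $(n,M)$ protocol. Its effects have the product form
$A_{t,\kappa}\otimes B_{t,\kappa'}$, where $t$ is the transcript and
$\kappa,\kappa'$ are the keys. We use only that the factors are positive and
that the effects sum to the identity. The state
$\E_{z,u}\proj{z,u}\otimes\omega_{z,u}$ extends $\rho$, so Eve can obtain
$z,u,Q$ from her purification. We let her do so for each copy. In this
section, $z,u,k,x,y$ denote $n$-tuples, and $\omega_{z,u}$ and $q_k$ denote
the corresponding tensor products. There are $m=5n$ cells.

\subsection{Reduction to a classical protocol}
A \emph{classical protocol} is a family of nonnegative functions
$\sA_{t,\kappa}(x),\sB_{t,\kappa'}(y)$ such that
\begin{equation}
 \sum_{t,\kappa,\kappa'}\sA_{t,\kappa}(x)\sB_{t,\kappa'}(y)=1
 \label{eq:normalization}
\end{equation}
for all pairs $(x,y)$, including those with nonzero residual. In the
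associated \emph{classical experiment}, we draw $z,u,k$, give Eve $z,u$ and
the probes $q_k$, and draw $(t,\kappa,\kappa')$ from the distribution
\eqref{eq:normalization} at $(x_{z,k},y_{z,k})$.

A \emph{test} assigns to each $(t,z,u,\kappa)$ a binary measurement of $Q^n$.
A \emph{miss} occurs if the two keys have the same value $\kappa$ and the
measurement for $\kappa$ rejects.

\begin{lemma}[Comparison]\label{lem:comparison}
There is a classical protocol such that every test satisfies
\begin{equation}
 \Pr[\mathrm{miss}]\le2^{-n}+e^{14n}\Pr\nolimits_{\rm cl}[\mathrm{miss}],
\end{equation}
where the probabilities refer to the actual and the classical experiment.
\end{lemma}
\begin{proof}
Let $T_{t,z,u,\kappa}$ be the rejecting effect. Then
\begin{equation}
 \Pr[\mathrm{miss}]=\E_{z,u}\Tr\Bigl[\omega_{z,u}^\Gamma
 \sum_{t,\kappa}A_{t,\kappa}\otimes B_{t,\kappa}^{\mathsf T}
 \otimes T_{t,z,u,\kappa}\Bigr],
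\end{equation}
and the sum is an operator between $0$ and $I$. Lemma~\ref{lem:state}(b) and
\eqref{eq:tensor} give
\begin{equation}
 \omega_{z,u}^\Gamma\le\E_k\Bigl[\bigotimes_{i=1}^n(G_i+\Theta)\Bigr]\otimes q_k,
 \qquad G_i=I_{CC'V}\otimes\proj{x_i,y_i}\otimes\pi_S,
\end{equation}
where $(x_i,y_i)=(x_{z_i,k_i},y_{z_i,k_i})$. Expand the product, and let $s$
be the number of factors $\Theta$ in a term. Since $\Tr G_i=24$, the terms
with $\eta^s\le100^{-n}$ contribute at most $(48/100)^n\le2^{-n}$ in total.
For all other terms, $\Theta^{\otimes s}\le10^{4n}\pi_{AB}^{\otimes s}$.
Their sum is thus at most $10^{4n}\bigotimes_i(G_i+\pi_{AB})$.

Put $\hat x_i=(\proj{x_i}+\pi_X)/2$ and $\hat y_i=(\proj{y_i}+\pi_Y)/2$. Then
\begin{equation}
 G_i+\pi_{AB}\le96\,\pi_{CC'V}\otimes\hat x_i\otimes\hat y_i\otimes\pi_S.
\end{equation}
The state on the right is a product of a state of Alice depending on $x_i$
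and a state of Bob depending on $y_i$. Evaluating $A_{t,\kappa}$ and
$B_{t,\kappa'}^{\mathsf T}$ on these local states defines a classical
protocol. Finally, $96\cdot10^4<e^{14}$.
\end{proof}
The constant $14$ does not depend on $\ell$, $D$, or the shield.

\subsection{The structure of classical protocols}
Let $\mu,\nu\in\F^m$ collect the indices of all cells. For a set $\cH$ of
cells, let $x_\cH$ be the restriction of $x$ to $\cH$.

\begin{lemma}[Revealed cells]\label{lem:classical}
For every classical protocol there are sets of cells $\mathcal I,\mathcal J$
and estimates $\hat\mu,\hat\nu\in\F^m$, all functions of $t$ and the lists
alone, and sets of keys $\mathcal L(t,\cH,x_\cH)$ of size at most $e^{6m}$,
such that the following hold except with probability $10e^{-3m}$.
\begin{enumerate}
\item[(i)] $\hat\mu$ differs from $\mu$ in at most $m/\log N$ cells of
$\mathcal I$, and $\hat\nu$ differs from $\nu$ in at most $m/\log N$ cells of
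$\mathcal J$.
\item[(ii)] If the keys agree, their value lies in $\mathcal L(t,\cH,x_\cH)$
for $\cH=\mathcal I\cup\mathcal J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\sA_t=\sum_\kappa\sA_{t,\kappa}$ and
$\sB_t=\sum_\kappa\sB_{t,\kappa}$. A restricted argument, as in
$\sA_t(x_\cH)$, means that the remaining cells are averaged uniformly. Let
$\mathsf P$ be the law of the classical experiment. Let $\mathsf U$ be the
law obtained when each $\beta_r$ is instead uniform and independent. Then
$\mathsf P\le N^m\mathsf U$.

\emph{Typical ratios.}
Under $\mathsf U$ and given $t$, Alice's variables $(\mathbf a,\mu,\alpha)$
have density proportional to $\sA_t(x)$ with respect to the uniform law. Let
$f(a)=\E_\alpha\sA_t(a,\alpha)$. For $\mu'\in\F^m$, let $\mathbf a(\mu')$ be
the string read from the lists at $\mu'$, and let $\cS(\mu')$ be the set of
cells where $\mu'$ agrees with $\mu$. Consider the ratios
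\begin{equation}
 \frac{f(\mathbf a(\mu'))}{f(a)},\qquad
 \frac{f(\mathbf a(\mu'))}{f(a_{\cS(\mu')})},\qquad
 \frac{f(a_\cS)f(a_{\cS'})}{f(a_{\cS\cap\cS'})f(a)},\qquad
 \frac{f(a_\cS)}{\sA_t(x_\cH)},
 \label{eq:ratios}
\end{equation}
for all $\mu'$ and all sets $\cS,\cS',\cH$, with $\cS\subseteq\cH$ in the last
ratio. The denominators are almost surely positive.

Each ratio has conditional mean at most one under $\mathsf U$. To check this,
multiply it by the density and average uniformly. For the first ratio, use
that $\mathbf a(\mu')$ is uniform. For the second, use that, given $(\mu,a)$,
the string $\mathbf a(\mu')$ equals $a$ on $\cS(\mu')$ and is uniform
elsewhere. For the third, use that $a_\cS$ and $a_{\cS'}$ are independent
given $a_{\cS\cap\cS'}$. For the fourth, average first over the cells outside
$\cH$.

Together with Bob's analogous ratios, there are at most $8N^m$ ratios. By
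Markov's inequality, all of them are at most $\Omega=(N^2e^3)^m$, except with
$\mathsf P$-probability $8e^{-3m}$. Call this the typical event.

\emph{Choice of the sets.}
Call $\mu'$ plausible if $f(\mathbf a(\mu'))$ is at least $\Omega^{-1}$ times
its maximum over $\F^m$. Let $\hat\mu=\mu^{(0)}$ be a maximizer, and start
with $\mathcal I$ equal to the set of all cells. While some plausible vector
differs from $\hat\mu$ in more than $m/\log N$ cells of $\mathcal I$, record
the first such vector and delete these cells from $\mathcal I$. This produces
$\mu^{(0)},\dots,\mu^{(s)}$ with $s\le\log N$, and $\mathcal I$ is the set on
which they all agree. Define $\hat\nu$ and $\mathcal J$ in the same way for
Bob.

On the typical event, the first ratio shows that $\mu$ is plausible, and
similarly for $\nu$. This proves (i). Plausibility and the second ratio give
$f(a)\le\Omega^2f(a_{\cS(\mu^{(l)})})$ for each $l$. Applying the third ratio
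$s$ times gives $f(a)\le\Omega^{3s+2}f(a_\cS)$ for
$\cS=\bigcap_l\cS(\mu^{(l)})\subseteq\mathcal I$. Now use the fourth ratio
and $\sA_t(x)\le N^mf(a)\le\Omega f(a)$. Since $\Omega^{3s+4}\le e^{C_Nm}$,
the set $\cH=\mathcal I\cup\mathcal J$ satisfies
\begin{equation}
 \sA_t(x)\le e^{C_Nm}\sA_t(x_\cH),\qquad
 \sB_t(y)\le e^{C_Nm}\sB_t(y_\cH).
 \label{eq:flat}
\end{equation}

\emph{The other cells give little common randomness.}
For any set $\cH$, define
\begin{equation}
 \mathcal L(t,\cH,x_\cH)=\{\kappa:\sA_{t,\kappa}(x_\cH)>e^{-6m}\sA_t(x_\cH)\}.
\end{equation}
This set has at most $e^{6m}$ elements. Fix a deterministic $\cH$, and let
$\mathcal B_\cH$ be the event that \eqref{eq:flat} holds and the keys agree
on a value outside $\mathcal L$. Condition on $(x_\cH,y_\cH)$. Let $F_\kappa$
and $G_\kappa$ be $\sA_{t,\kappa}$ and $\sB_{t,\kappa}$, multiplied by the
indicators of the respective inequalities in \eqref{eq:flat}.

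Let $\chi$ be a nontrivial additive character of $\F$. Under $\mathsf P$, the
cells outside $\cH$ have density $\sum_\xi\chi(\xi\cdot\Delta)$ with respect
to the uniform law, where $\xi$ ranges over $\F^{\cH^c}$. The transcript $t$
therefore contributes
\begin{equation}
 \sum_\xi\sum_{\kappa\notin\mathcal L}
 \E\bigl[F_\kappa(x)G_\kappa(y)\chi(\xi\cdot\Delta(x,y))\bigr]
 \label{eq:fourier}
\end{equation}
to the conditional probability of $\mathcal B_\cH$, where the average is
uniform. Put $p_t=\sA_t(x_\cH)\sB_t(y_\cH)$. By \eqref{eq:normalization},
$\sum_tp_t=1$.

At most $(2e)^m$ vectors $\xi$ have Hamming weight $|\xi|\le m/\log N$. For
each of them, the inner sum in \eqref{eq:fourier} has modulus at most
$\sum_{\kappa\notin\mathcal L}\E F_\kappa\,\E G_\kappa\le e^{-6m}p_t$.

For the other vectors, view $\chi(\xi\cdot\Delta)$ as a kernel between the
normalized $L^2$ spaces. Each cell with $\xi_r\ne0$ contributes the Fourier
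kernel $\chi(-\xi_ra_r\cdot b_r)$, times unimodular functions of $\alpha_r$
and of $\beta_r$. By Parseval's identity the operator norm is
$N^{-D|\xi|/2}\le e^{-Dm/2}$. Cauchy--Schwarz, nonnegativity, and
\eqref{eq:flat} give
\begin{equation}
 \sum_\kappa\|F_\kappa\|_2\|G_\kappa\|_2
 \le\Bigl\|\sum_\kappa F_\kappa\Bigr\|_2\Bigl\|\sum_\kappa G_\kappa\Bigr\|_2
 \le e^{C_Nm}p_t.
\end{equation}
Summing over $\xi$, $t$, and $\cH$, and using \eqref{eq:parameters}, we obtain
\begin{equation}
 \sum_\cH\mathsf P(\mathcal B_\cH)
 \le(4e^{-5})^m+(2Ne^{C_N-D/2})^m\le2e^{-3m}.
\end{equation}
On the typical event, (ii) can fail only if some $\mathcal B_\cH$ occurs.
\end{proof}

\subsection{The bound on the key rate}
\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Apply Lemma~\ref{lem:classical} to the classical protocol of
Lemma~\ref{lem:comparison}. The objects $\mathcal I,\mathcal J,\hat\mu,\hat\nu$
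are functions of $t$ and the lists, so Eve can evaluate them in the actual
experiment too. For cell $r$ of copy $i$, put $\hat u_{i,r}=0$ if that cell is
in $\mathcal I$, and $\hat u_{i,r}=1$ otherwise.

\emph{Eve's test.}
Eve first measures each probe with $u_i\ne\tau_i$, obtaining $k_i$ or an
erasure. Let $n_{\rm er}$ be the number of erasures. Let $\cA$ be the set of
copies whose active cell lies in $\cH=\mathcal I\cup\mathcal J$. Then $x_\cH$
is a function of $z$ and $k_\cA$. Partition $\cA$ into
\begin{equation}
 \cA_0:\ \hat u_{i,j_i}\ne\tau_i,\qquad
 \cA_1:\ \hat u_{i,j_i}=\tau_i\ne u_i,\qquad
 \cA_2:\ \hat u_{i,j_i}=\tau_i=u_i.
\end{equation}
For $i\in\cA_0$, either $\tau_i=1$ and the active cell is in $\mathcal I$, or
$\tau_i=0$ and it is in $\mathcal J$. By \eqref{eq:label}, the estimate
$\hat\mu$ or $\hat\nu$, respectively, then gives an estimate of $k_i$.

Call $k'\in\F^\cA$ a \emph{candidate} if it differs from these estimates in
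at most $2m/\log N$ places of $\cA_0$ and agrees with all unerased outcomes on
$\cA_1$. The restriction of a candidate to $\cA_0\cup\cA_1$ takes at most
$2^ne^{2m}N^{n_{\rm er}}\le e^{11n}N^{n_{\rm er}}$ values. On the unmeasured
probes, define
\begin{equation}
 \Psi_\kappa=\sum_{\substack{k'\text{ candidate}\\
 \kappa\in\mathcal L(t,\cH,x_\cH(z,k'))}}\ \bigotimes_{i\in\cA_2}q^0_{k_i'}.
\end{equation}
The test for $\kappa$ accepts on the spectral projector $\Pi_\kappa$ of
$\Psi_\kappa$ for eigenvalues at least $e^{-15n}$. Thus
$\Pi_\kappa\le e^{15n}\Psi_\kappa$. From $|\mathcal L|\le e^{30n}$ and
\eqref{eq:good-probe} we get
\begin{equation}
 \sum_\kappa\Pi_\kappa\le e^{\mathsf R}I,\qquad
 \mathsf R=56n+n_{\rm er}\log N+|\cA_2|\,\ell\log2.
 \label{eq:size}
\end{equation}

Suppose that, in the classical experiment, (i) and (ii) of
Lemma~\ref{lem:classical} hold and both keys equal $\kappa$. Then the true
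$k_\cA$ is a candidate, and the pure state $q$ of the probes in $\cA_2$
satisfies $q\le\Psi_\kappa$. The rejection probability is
$\|(I-\Pi_\kappa)q(I-\Pi_\kappa)\|_\infty\le e^{-15n}$. Hence
$\Pr_{\rm cl}[\mathrm{miss}]\le11e^{-15n}$. By Lemma~\ref{lem:comparison},
the actual miss probability is at most $2^{-n}+11e^{-n}$.

\emph{The key length.}
All probabilities now refer to the actual experiment. Take a sequence of
protocols whose fidelities tend to one. Their trace distances from an ideal
key tend to zero, also after Eve's processing. So, with probability tending
to one, the keys agree and the test accepts. For an ideal key,
\eqref{eq:size} shows that the event ``the test accepts and
$\mathsf R\le\log M-\sqrt n$'' has probability at most $e^{-\sqrt n}$.
Its actual probability therefore tends to zero. It follows that
$\mathsf R>\log M-\sqrt n$ with probability tending to one. Since
$\mathsf R\ge0$,
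\begin{equation}
 \log M\le(1+o(1))\,\E\,\mathsf R+\sqrt n.
 \label{eq:length}
\end{equation}

\emph{The mean of $\mathsf R$.}
Given $z,u$, each probe is in the state $\E_kq_k^{u_i\oplus\tau_i}$. Thus
$\E\,n_{\rm er}\log N\le n$ by \eqref{eq:bad-probe}.

Fix a copy $i$ and a value $\mathbf l$ of its lists. The vector
$\hat u_i\in\{0,1\}^5$ is a function of $t$, $\mathbf l$, and the labels
$z_{-i}$ of the other copies. It is the outcome of the POVM on copy $i$ with
effects
\begin{equation}
 \Lambda^{\mathbf l}_{\hat u}=\E_{z_{-i}}
 \sum_{t:\,\hat u_i(t,\mathbf l,z_{-i})=\hat u}\ \sum_{\kappa,\kappa'}
 \Tr_{-i}\Bigl[(A_{t,\kappa}\otimes B_{t,\kappa'})
 \bigotimes_{i'\ne i}\rho_{z_{i'}}\Bigr].
\end{equation}
This POVM is PPT, because every $\rho_{z_{i'}}$ is PPT. Dropping the index $i$
on the right,
\begin{equation}
 \Pr[i\in\cA_2]\le\E_{z,u}\,\mathbf 1\{u=\tau\}
 \sum_{\hat u:\,\hat u_j=u}
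 \Tr\bigl[(\Lambda^{\mathbf l}_{\hat u}\otimes I_Q)\,\omega_{z,u}\bigr].
\end{equation}
Insert \eqref{eq:decomposition}. After partial transposition,
\eqref{eq:remainder} shows that $O_{z,u}$ contributes at most
$\Tr\Theta\le\eta$. In the other term, $(\mathbf l,x,y)$ is independent of
$(j,\tau,u)$. Averaging over $(\mathbf l,x,y)$ gives effects
$\E\Tr_{XYS}[\Lambda^{\mathbf l}_{\hat u}(\proj{xy}\otimes\pi_S)]$, which form
a single PPT POVM on the lock. Since $\tau$ is uniform and independent of
$(j,u)$, Lemma~\ref{lem:lock} yields
\begin{equation}
 \Pr[i\in\cA_2]\le\frac{1-c_0}2+\eta.
\end{equation}
Therefore $\E\,\mathsf R\le n(\frac{1-c_0}2\ell\log2+58)$, and
\eqref{eq:length} completes the proof.
\end{proof}

\section{Achievability with borrowed entanglement}\label{sec:achievability}
We use two standard facts. First, $H(X|E)$ is uniformly continuous in trace
distance, with a modulus that depends only on the dimension of $X$ \cite{AF}.
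Second, consider $n$ copies of a classical--quantum state $XE$, and let Eve
also learn a function of $X^n$ with at most $e^{ns}$ values. Then
two-universal hashing of $X^n$ at any rate below $H(X|E)-s$ gives a string at
vanishing trace distance from one that is uniform and independent of Eve and
of the hash function \cite{Renner,TCR}.

\subsection{Processing one copy}
\begin{lemma}\label{lem:one-copy}
For sufficiently small $\eta$, there is an LOCC protocol on one copy of
$\rho$ and one ebit that outputs strings $k^A,k^B\in\F^5$ and a shared pair of
qubits, with the following properties.
\begin{enumerate}
\item[(a)] $\Pr[k^A\ne k^B]\le\eta$.
\item[(b)] Given all measurement outcomes, the pair is an ebit up to a
unitary on Bob's qubit that depends only on $k^A-k^B$.
\item[(c)] $H(k^A|ET)\ge\frac\ell2\log2-\frac14$, where $E$ purifies $\rho$
and $T$ is the transcript.
\end{enumerate}
\end{lemma}
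\begin{proof}
The shield is never touched. The protocol has three steps.
\begin{enumerate}
\item Alice teleports $C$ to Bob, who applies $\sum_wW_w\otimes\proj w$ to
$CV$. The output pair is $CC'$.
\item Bob measures $V$ with the POVM $\{2^{-6}\proj v\}$, where
$\ket v=\sum_wv_w\ket w$ and $v\in\{\pm1\}^6$. He announces $v$. For the $r$th
edge $\{w,w'\}$, define $\hat u_r$ by $(-1)^{\hat u_r}=v_wv_{w'}$.
\item They measure $X$ and $Y$. If $\hat u_r=0$, Alice announces $a_r$, and
they set $k_r^A=\alpha_r$ and $k_r^B=a_r\cdot b_r-\beta_r$. If $\hat u_r=1$,
Bob announces $b_r$, and they set $k_r^A=\alpha_r-a_r\cdot b_r$ and
$k_r^B=-\beta_r$.
\end{enumerate}
In all cases $k^A-k^B=\Delta(x,y)$. Only the noise term can have a nonzero
residual, and its weight is at most $\eta$. This proves (a).

By Lemma~\ref{lem:state}(a), the lock lies in the range of $P_{xy}$ given
$(x,y)$. If $(x,y)$ is not crossed, step~1 maps $\ket{\lambda_w,w}$ to
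$\ket\Phi\ket w$. If it is crossed at $\{w,w'\}$, anticommutation gives
\begin{equation}
 \ket{\lambda_{w'},w}\mapsto(W_wW_{w'}\otimes I)\ket\Phi\ket w,\qquad
 \ket{\lambda_w,w'}\mapsto-(W_wW_{w'}\otimes I)\ket\Phi\ket{w'}.
\end{equation}
In both cases the pair factors out in a pure state determined by $\Delta$.
This proves (b).

For (c), first consider the noiseless state
$\rho^0=\E_{z,\theta,u}\Tr_Q\psi_{z,\theta,u}\otimes\sigma_{z,\theta}$.
Purify it by giving Eve a coherent copy of $(z,\theta,u)$, the probe $Q$, and
a purification of $\sigma_{z,\theta}$. The shield states have orthogonal
supports, so tracing out $S$ makes her copy of $(z,\theta)$ classical. After
step~1, Bob's register is in the state $(\ket w+(-1)^u\ket{w'})/\sqrt2$ on the
active edge. Thus $\hat u_j=u$ with certainty, and given $z$ and $v$ her copy
of $u$ is classical too.

Conditioned on $(z,\theta,u,v)$, the symbol $k$ is uniform. Only the probe and
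the announcements in step~3 can depend on it. With probability $1/2$ we have
$u=\tau$. In that case $\hat u_j=\tau$, so by \eqref{eq:label} these
announcements are functions of $(z,v)$. Also $k_j^A=\pm k$, and the probe is
$q_k^0$. The case $u\ne\tau$ contributes a nonnegative conditional entropy.
For $\rho^0$, equation \eqref{eq:good-probe} and $p\ge\ell^4$ therefore give
\begin{equation}
 H(k^A|ET)\ge\tfrac12(1-1/p)\,\ell\log2\ge\tfrac\ell2\log2-\tfrac18.
\end{equation}
The states $\rho$ and $\rho^0$ are within trace distance $\eta$, so they have
purifications within trace distance $\sqrt{2\eta}$. The alphabet of $k^A$
does not depend on $\eta$. Continuity of conditional entropy proves (c).
\end{proof}

\subsection{Repairing and reusing the ebits}
\begin{proposition}[Assisted key rate]\label{prop:achievability}
Let $\gamma>0$, $\ell\ge3$, and $R=\frac\ell2\log2-1$. For sufficiently small
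$\eta$, the state $\rho$ satisfies Theorem~\ref{thm:main}(ii) with
$L=\lfloor\gamma\log n\rfloor$.
\end{proposition}
\begin{proof}
Choose $\varepsilon\in(0,1/4)$ with
$h_2(2\varepsilon)+10\varepsilon\log N\le1/4$, where $h_2$ is the binary
entropy. A Hamming ball of radius $2\varepsilon L$ in $(\F^5)^L$ has at most
$e^{L/4}$ points. Greedy colouring therefore uses at most $e^{L/4}$ colours
to separate all distinct strings at distance at most $2\varepsilon L$. Take
$\eta$ small enough for Lemma~\ref{lem:one-copy} and for
$2\eta^\varepsilon\le e^{-2/\gamma}$.

Form $\lfloor n/L\rfloor$ blocks of $L$ copies and treat them in turn. Alice
and Bob apply Lemma~\ref{lem:one-copy} to each copy in a block, using the $L$
available pairs. Alice announces the colour of her string. Bob looks for a
string of that colour within distance $\varepsilon L$ of his own, and adopts
it if there is one. He uses the inferred differences $k^A-k^B$ to undo the
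unitaries in Lemma~\ref{lem:one-copy}(b). The resulting pairs serve as the
ebits for the next block. After the last block they are returned.

Compare this with the protocol that uses fresh ebits for every block. If each
block has at most $\varepsilon L$ copies with $k^A\ne k^B$, then Bob always
finds Alice's string, and all pairs are restored exactly. By induction over
the blocks, the two protocols have the same subnormalized output on this
event. Its complement has probability at most
\begin{equation}
 n(2\eta^\varepsilon)^L\le ne^{-2L/\gamma}\le e^{2/\gamma}/n.
\end{equation}
The two outputs are therefore at vanishing trace distance.

With fresh ebits, the $n-o(n)$ processed copies are independent and
identically distributed. In addition to their transcripts, Eve learns only
the colours, which take at most $e^{n/4}$ values. By
Lemma~\ref{lem:one-copy}(c), hashing gives a secret key at every rate below
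$\frac\ell2\log2-\frac12$. This includes $R$.
\end{proof}

\section{Channels and proofs of the main results}\label{sec:channels}
We pass from states to channels by teleportation simulation \cite{BDSW}.

\begin{lemma}\label{lem:channel}
For every state $\rho_{AB}$ there is a channel $\mathcal N$ such that one use
of $\mathcal N$ and one copy of $\rho$ simulate each other exactly by LOCC,
including Eve's system up to independent randomness. If $\rho$ is PPT, so is
the Choi state of $\mathcal N$.
\end{lemma}
\begin{proof}
Let $\ket\psi_{ABE}$ purify $\rho$, and let $\{\ket{\Phi_r}\}$ be a
generalized Bell basis of $A'A$, where $A'\cong A$. Define $\mathcal N$ by the
isometry
\begin{equation}
 \ket\xi_{A'}\mapsto\sum_r\ket r_{B'}\ket r_{E'}\otimes
 \bra{\Phi_r}_{A'A}\bigl(\ket\xi_{A'}\ket\psi_{ABE}\bigr),
\end{equation}
with output $B'B$ and environment $E'E$. Alice implements it from $\rho$ by
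measuring $A'A$ and announcing $r$. Conversely, she can send half of a
maximally entangled state through $\mathcal N$. Then $r$ is uniform, and the
three parties hold $\psi$ up to a unitary on Alice's side that depends on $r$.
Bob announces $r$ and Alice undoes the unitary. The Choi state is obtained
from $\rho$ by LOCC, which preserves the PPT property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $c=c_0/2$. Choose $\ell$ so that $R=\frac\ell2\log2-1$ is at least
$\max\{R_0,118/c_0\}$. Then choose $p$ and $D$ as in Section~\ref{sec:state},
and finally take $\eta$ small enough for Propositions~\ref{prop:converse}
and~\ref{prop:achievability}. The state is PPT by Lemma~\ref{lem:state}, and
\begin{equation}
 K(\rho)\le(1-c_0)(R+1)+58\le(1-c)R.
\end{equation}
Proposition~\ref{prop:achievability} gives (ii). Lemma~\ref{lem:channel}
transfers both statements to a channel, since an adaptive protocol for
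$\mathcal N$ becomes a protocol for $\rho$ when each use is simulated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discontinuity}]
Fix $\varepsilon>0$. From $n$ copies of $\epsilon_\varepsilon$ or $n$ uses of
$\mathcal E_\varepsilon$, Alice and Bob obtain at least $\gamma\log n$ perfect
ebits with probability tending to one, once Bob announces the erasures.
Theorem~\ref{thm:main}(ii) then gives rate $R$. At $\varepsilon=0$, the state
$\epsilon_0$ is a product state and the channel $\mathcal E_0$ has constant
output. Alice and Bob can simulate either one locally, which only removes a
system from Eve. Theorem~\ref{thm:main}(i) gives the upper bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Run the protocol of Theorem~\ref{thm:main}(ii) with locally prepared,
maximally mixed qubits in place of the ebits. Their state dominates
$4^{-L}\Phi^{\otimes L}$. The final state of the keys and Eve therefore
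dominates $4^{-L}$ times the final state of the assisted protocol. Squared
fidelity is monotone in the operator order and homogeneous of degree one in
each argument. Hence
\begin{equation}
 F^\star(n,R)\ge4^{-L}(1-o(1))\ge n^{-\gamma\log4}(1-o(1)),
\end{equation}
which exceeds $n^{-2\gamma}$ for large $n$. The statement about smaller rates
follows because $F^\star$ is nonincreasing in the rate.
\end{proof}

\section{Conclusions}
Private communication without public discussion has a continuous capacity
and an exponential strong converse. We showed that secret-key agreement with
two-way discussion has neither property in general, even in finite dimension
and with Eve holding the whole environment. In our examples, logarithmically
many borrowed ebits produce a linear amount of additional key.

The main remaining question is whether the fidelity must tend to zero above
the two-way secret-key capacity. Our protocol needs logarithmic blocks to
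locate the noise, and a protocol using a bounded number of ebits would answer
this question in the negative. It is also open whether the ratio across a
jump can be unbounded, and whether jumps occur in small dimensions.

\begin{thebibliography}{99}
\small
\bibitem{LS} D.~Leung and G.~Smith, Continuity of quantum channel capacities,
\emph{Commun. Math. Phys.} 292, 201 (2009).
\bibitem{CHT} H.-C.~Cheng, C.~Hirche, and M.~Tomamichel, The exact strong
converse exponent for private communication over quantum channels,
arXiv:2609.38144 (2026).
\bibitem{CT} H.-C.~Cheng and M.~Tomamichel, No information transmission
through quantum channels above capacity, arXiv:2609.08998 (2026).
\bibitem{BT} S.~Beigi and M.~Tomamichel, Strong converses for quantum channel
capacities from blowing-up lemmata, arXiv:2609.11771 (2026).
\bibitem{WTB} M.~M.~Wilde, M.~Tomamichel, and M.~Berta, Converse bounds for
private communication over quantum channels, \emph{IEEE Trans. Inf. Theory}
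63, 1792 (2017).
\bibitem{CMH} M.~Christandl and A.~M\"uller-Hermes, Relative entropy bounds on
quantum, private and repeater capacities, \emph{Commun. Math. Phys.} 353, 821
(2017).
\bibitem{BHPTW} V.~Blakaj, K.~Horodecki, S.~Poszwa, T.~Theurer, and
M.~Winczewski, NPT states with zero distillable secret key and the relative
entropy of secrecy, arXiv:2611.37775 (2026).
\bibitem{SW} V.~Singh and M.~M.~Wilde, Two-way assisted quantum and secret-key
capacities from bipartite state distillation, arXiv:2612.25102 (2026).
\bibitem{DBH} S.~Das, S.~B\"auml, and K.~Horodecki, The composition of any two
PPT channels is key breaking, arXiv:2612.02372 (2026).
\bibitem{HHHO} K.~Horodecki, M.~Horodecki, P.~Horodecki, and J.~Oppenheim,
Secure key from bound entanglement, \emph{Phys. Rev. Lett.} 94, 160502 (2005).
\bibitem{Lock} Locking two-way distillable entanglement and the secret key
rate with one classical bit, arXiv:2612.26590 (2026).
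\bibitem{LRS} L.~Lami, B.~Regula, and A.~Streltsov, No-go theorem for
entanglement distillation using catalysis, \emph{Phys. Rev. A} 109, L050401
(2024).
\bibitem{YDY} N.~Yu, R.~Duan, and M.~Ying, Four locally indistinguishable
ququad-ququad orthogonal maximally entangled states, \emph{Phys. Rev. Lett.}
109, 020506 (2012).
\bibitem{HOW} M.~Horodecki, J.~Oppenheim, and A.~Winter, Partial quantum
information, \emph{Nature} 436, 673 (2005).
\bibitem{HM} U.~Haagerup and M.~Musat, Factorization and dilation problems for
completely positive maps on von Neumann algebras, \emph{Commun. Math. Phys.}
303, 555 (2011).
\bibitem{HPHH} K.~Horodecki, {\L}.~Pankowski, M.~Horodecki, and P.~Horodecki,
Low-dimensional bound entanglement with one-way distillable cryptographic key,
\emph{IEEE Trans. Inf. Theory} 54, 2621 (2008).
\bibitem{BCHW} S.~B\"auml, M.~Christandl, K.~Horodecki, and A.~Winter,
Limitations on quantum key repeaters, \emph{Nat. Commun.} 6, 6908 (2015).
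\bibitem{CG} B.~Chor and O.~Goldreich, Unbiased bits from sources of weak
randomness and probabilistic communication complexity, \emph{SIAM J. Comput.}
17, 230 (1988).
\bibitem{GLMWZ} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman,
Rectangles are nonnegative juntas, \emph{SIAM J. Comput.} 45, 1835 (2016).
\bibitem{AF} R.~Alicki and M.~Fannes, Continuity of quantum conditional
information, \emph{J. Phys. A} 37, L55 (2004).
\bibitem{Renner} R.~Renner, \emph{Security of Quantum Key Distribution}, PhD
thesis, ETH Zurich, arXiv:quant-ph/0512258 (2005).
\bibitem{TCR} M.~Tomamichel, R.~Colbeck, and R.~Renner, A fully quantum
asymptotic equipartition property, \emph{IEEE Trans. Inf. Theory} 55, 5840
(2009).
\bibitem{BDSW} C.~H.~Bennett, D.~P.~DiVincenzo, J.~A.~Smolin, and
W.~K.~Wootters, Mixed-state entanglement and quantum error correction,
\emph{Phys. Rev. A} 54, 3824 (1996).
\end{thebibliography}

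\end{document}
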